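# On gene mapping beyond contiguity: a strong approximation of the likelihood ratio process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rabier and Delmas proved that the likelihood ratio process of interval mapping, with or without selective genotyping, is asymptotically the square of an interpolated Gaussian process with an explicit mean. Their chromosome, markers and genes are fixed, the effects are of order $n^{-1/2}$, and the parameter set is compact. We prove a finite sample strong approximation of the whole process. It is uniform in the number of markers and the number of genes, needs no compactness, and allows a chromosome length up to $\exp\{o(n^{1/6})\}$ and a heritability that does not vanish. The error depends on the effects through the largest standardized net effect $\delta$ of a segment of at most one Morgan. On a fixed chromosome, the Gaussian approximation holds whenever $\delta\to0$, and the explicit mean is valid whenever $\delta=o(n^{-1/6})$. Both conditions are sharp. The error bounds are optimal up to logarithmic factors.

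**AMS 2000 subject classifications:** Primary 60F17, 62F05; secondary 60G15, 62P10.

**Keywords and phrases:** Strong approximation, Gaussian process, Mixture model, Non contiguous alternatives, Selective genotyping, Quantitative Trait Locus detection.

## 1. Introduction and background

### 1.1. Preliminaries

Thresholds and powers of genome scans are usually computed from a Gaussian process. The limit theorems behind this practice assume a few Quantitative Trait Loci (QTLs) with effects of order $n^{-1/2}$, where $n$ is the sample size. The genes then explain a fraction $O(1/n)$ of the variance of the trait. For many traits, however, a large number of loci explain together a substantial fraction. We determine how far the Gaussian description extends, and how accurate it is.

### 1.2. The genetic context and the analysis of variance model

We use the backcross model of Rabier and Delmas [16]. The chromosome is $[0,T]$, in Morgans. Following Haldane [8], the genome of an individual is $X(t)=X(0)(-1)^{N(t)}$, where $X(0)$ is a fair sign and $N$ is an independent Poisson process of rate one, which counts the crossovers. Its covariance is $\rho(t,t')=e^{-2|t-t'|}$. The trait is

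$$Y=\mu+\sum_{s=1}^m q_sX(t_s^\star)+\sigma\varepsilon, \tag{1.1}$$

where $m\ge0$, $0\le t_1^\star<\dots<t_m^\star\le T$, and $\varepsilon$ is standard normal and independent of $X$. We write $\tau^2=\mathbb V(Y)$, so that the heritability is $1-\sigma^2/\tau^2$.

### 1.3. Mixture model and the extremes

Markers are placed at $0=t_1<\dots<t_K=T$. Let $[t^\ell,t^r]$ be a marker interval containing $t$. By Lemma 2.3 of Azaïs et al. [1], the expectation of $X(t)$ given all the markers is

$$x(t)=\alpha(t)X(t^\ell)+\beta(t)X(t^r),\qquad \alpha(t)=\frac{\sinh 2(t^r-t)}{\sinh 2(t^r-t^\ell)},\quad \beta(t)=\frac{\sinh 2(t-t^\ell)}{\sinh 2(t^r-t^\ell)}. \tag{1.2}$$

The coefficients are nonnegative and $\alpha+\beta\le1$.

The trait is measured on $n$ independent individuals, indexed by $j$. An individual is genotyped when its trait falls in a Borel set $D$. Complete genotyping is $D=\mathbb R$. The selective genotyping of Lebowitz et al. [11] is $D=\mathbb R\setminus[S_-,S_+]$. We put $\bar x(t)=x(t)1_{Y\in D}$.

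Interval mapping (Lander and Botstein [10]) fits a single QTL at each position. The parameter $\theta=(\theta_1,\theta_2,\theta_3)\in\Theta=\mathbb R^2\times(0,\infty)$ consists of an effect, a mean and a standard deviation. With $f_{(a,b)}$ the $N(a,b^2)$ density, let

$$l(\theta;y,\xi)=\log\Big\{\frac{1+\xi}2f_{(\theta_2+\theta_1,\theta_3)}(y)+\frac{1-\xi}2f_{(\theta_2-\theta_1,\theta_3)}(y)\Big\},\qquad l^n_t(\theta)=\frac1n\sum_{j=1}^n l(\theta;Y_j,\bar x_j(t)).$$

The likelihood ratio test (LRT) process is

$$\Lambda_n(t)=2n\Big\{\sup_{\theta\in\Theta}l_t^n(\theta)-\sup_{\theta\in\Theta,\ \theta_1=0}l_t^n(\theta)\Big\}. \tag{1.3}$$

### 1.4. Earlier work on interval mapping

The Ornstein–Uhlenbeck limit for dense maps goes back to Lander and Botstein [10] and Cierco [6]. For a fixed map, Azaïs et al. [1] identified an interpolated limit under the null hypothesis and under a local alternative with one QTL. Rabier [15] added selective genotyping. The closest results to ours are Theorems 4.1, 5.1 and 7.1 of Rabier and Delmas [16]. They treat a fixed number of QTLs with effects $a_s/\sqrt n$, and underlie the variable selection methods of [17, 18].

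Chen and Chen [4] proved consistency of the estimators when a single QTL is present. Liu et al. [12] removed compactness and allowed location-scale families, in a model without double recombination, under the null hypothesis and local alternatives with one QTL. Ekvall et al. [7] recently gave general conditions for functional convergence of LRT processes under null and contiguous hypotheses.

These limit laws concern a fixed region and contiguous alternatives. We know of no earlier rate of approximation for the path of (1.3), nor of a description of this path under non contiguous alternatives with many QTLs.

### 1.5. First contribution: a strong approximation without contiguity

We couple the score process and the signed root of $\Lambda_n$ with the interpolated Gaussian process, uniformly along the chromosome. Neither $K$ nor $m$ appears in the error. In the setting of [16] the error is $O(n^{-1/2}\log^3n)$, and it still tends to zero for polygenic traits of fixed heritability.

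The coupling borrows the dyadic quantile method of Komlós, Major and Tusnády [9]. It works here because $X$ and the Ornstein–Uhlenbeck process share the interpolation formula (1.2). Contiguity is replaced by two estimates on the dependence between the trait and a short stretch of genome.

### 1.6. Second contribution: the range of validity of the explicit mean

The mean function of [16] remains correct for effects of size $o(n^{-1/6})$, once $\sigma$ is replaced by $\tau$. It fails at the order $n^{-1/6}$. We also show that each term of our error bound is needed, up to logarithms. The epistasis and interference variants of [16] are not considered here.

## 2. Roadmap

- Theorem 3.1: strong approximation of the score and LRT processes
- Corollary 3.1: error on the level and the power of the max test
- Proposition 4.1: sharpness

Two examples are given in Section 5. The proofs are gathered in Section 6.

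## 3. Strong approximation along the chromosome

**Notations 3.1.** $\|\cdot\|$ is the supremum norm on $[0,T]$, and $\varphi,\Phi$ are the standard normal density and distribution function. We set

$$\delta=\frac1\tau\sup_{|J|\le1}\Big|\sum_{t_s^\star\in J}q_s\Big|,\qquad \kappa=\int y^2\,1_{\mu+\tau y\in D}\,\varphi(y)\,dy,\qquad L=\log\{n(1+T)\},$$

where $J$ ranges over intervals and $|J|$ is the length. Effects of opposite signs may cancel in $\delta$.

**Notations 3.2.** Let $d^2(t)=\mathbb E x^2(t)=\alpha^2(t)+\beta^2(t)+2\alpha(t)\beta(t)\rho(t^\ell,t^r)$, and

$$\mathcal If(t)=\frac{\alpha(t)f(t^\ell)+\beta(t)f(t^r)}{d(t)}.$$

Let $U$ be the centered Ornstein–Uhlenbeck process with covariance $\rho$. The interpolated process, the explicit mean and the score process are

$$Z=\mathcal IU,\qquad m_n=\frac{\sqrt{n\kappa}}{\tau}\,\mathcal I\Big\{\sum_{s=1}^mq_s\rho(\cdot,t_s^\star)\Big\},\qquad S_n(t)=\sum_{j=1}^n\frac{(Y_j-\mu)\bar x_j(t)}{\tau\,d(t)\sqrt{n\kappa}}.$$

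**Notations 3.3.** $R_n(t)$ is $\sqrt{\Lambda_n(t)}$ with the sign of the fitted effect. The sign is taken positive if there is no unique maximizer. The deterministic function $M_n(t)$ is defined in the same way, with $l_t^n$ replaced by its expectation $l_t(\theta)=\mathbb E\,l(\theta;Y,\bar x(t))$.

Fix $\sigma_0,\kappa_0\in(0,1]$ and $\Delta\ge1$. We assume that the heritability stays away from one, that the design keeps a positive share of the information, and that the gaps of the map are bounded:

$$\sigma\ge\sigma_0\tau,\qquad \kappa\ge\kappa_0,\qquad \max_k\,(t_{k+1}-t_k)\le\Delta. \tag{3.1}$$

**Theorem 3.1.** *There are positive constants $c_0$ and $C$, depending only on $\sigma_0,\kappa_0,\Delta$, with the following property. Suppose that (3.1) holds, that $n\ge3$ and that $\delta+L^3/\sqrt n\le c_0$.*

*i) The process $Z$ can be constructed on an extension of the probability space so that, for every $\lambda\in[1,\log n]$, with probability at least $1-Ce^{-\lambda}$,*

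$$\|S_n-\mathbb ES_n-Z\|+\|R_n-M_n-Z\|\le C\Big\{\frac{L^3}{\sqrt n}+\delta\sqrt{\lambda+\log(1+T)}\Big\}. \tag{3.2}$$

*ii) The centerings satisfy*

$$\|\mathbb ES_n-m_n\|+\|M_n-m_n\|\le C\sqrt n\,\delta^3. \tag{3.3}$$

The proof is in Section 6.1. Every ingredient of the model may depend on $n$. If $\log(1+T)=o(n^{1/6})$ and $\delta\sqrt{\log(2+T)}\to0$, then

$$\big\|\sqrt{\Lambda_n}-|M_n+Z|\big\|\to0\quad\text{in probability}.$$

If moreover $\delta=o(n^{-1/6})$, then $M_n$ can be replaced by $m_n$.

For the max test, based on $\sup\Lambda_n$, we obtain a bound of Berry–Esseen type. It is proved in Section 6.2.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1,*

$$\sup_{y}\Big|\mathbb P\big(\sup_t\Lambda_n(t)\le y\big)-\mathbb P\big(\|M_n+Z\|^2\le y\big)\Big|\le C\Big(\frac{L^{7/2}}{\sqrt n}+L\delta\Big).$$

*The same holds with $m_n$ in place of $M_n$ if $C\sqrt{nL}\,\delta^3$ is added to the right side.*

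Without QTL, $\delta=0$ and $M_n=0$. The error on the level is then at most $CL^{7/2}/\sqrt n$, however dense the map is.

## 4. Sharpness

**Proposition 4.1.** *Let $D=\mathbb R$, $\mu=0$, $\tau=1$ and $n\to\infty$.*

*i) Take $T=1$, no QTL, and $n^2+1$ equally spaced markers. For any couplings,*
$$\mathbb P\big(\|S_n-Z\|\ge \tfrac12n^{-1/2}\big)\to1.$$

*ii) Let $T\to\infty$ through the integers. Put a marker and a QTL at each of $0,1,\dots,T$, with equal positive effects and $\sigma^2=1/2$. There is an absolute $c>0$ such that, for any couplings,*
$$\liminf\mathbb P\big(\|S_n-\mathbb ES_n-Z\|>c\delta\big)>0.$$

*iii) Fix the map, and put a single QTL of effect $\delta$ on a marker $t^\star$. If $\delta=an^{-1/6}$ with $a>0$, then*
$$R_n(t^\star)-m_n(t^\star)\xrightarrow{\ \mathcal L\ }N(a^3/4,\,1).$$
*If $\delta\in(0,1)$ is fixed, then $S_n(t^\star)-\mathbb ES_n(t^\star)$ has law $N(0,1-\delta^2)$.*

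The proof is in Section 6.3. By i) and ii), both terms of (3.2) are needed up to logarithmic factors, already for the score. We do not claim that these factors are optimal. By iii), the exponent $1/6$ cannot be improved, and the condition $\delta\to0$ cannot be dropped.

## 5. Illustrations

### 5.1. Local alternatives

Fix the map, the QTL positions and the thresholds $S_\pm$, and let $q_s=a_s/\sqrt n$. Then $\delta=O(n^{-1/2})$, $\tau^2=\sigma^2+O(1/n)$ and $\kappa=\mathcal A/\sigma^2+O(1/n)$, where $\mathcal A$ is the constant in Notations 7.2 of [16]. So $m_n$ is within $O(1/n)$ of the mean function of that paper.

Theorem 3.1 therefore contains Theorems 4.1, 5.1 and 7.1 of [16]. It gives them uniformly in $t$, without compactness, and with error $O_P(n^{-1/2}\log^3n)$.

### 5.2. A polygenic trait with heritability one half

Let $T\to\infty$ with $\log T=o(n^{1/6})$. Take $m\ge T$ equally spaced QTLs with effects $\pm\sigma/\sqrt m$. The signs are fair and independent, and they are drawn once for the whole population.

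Over this draw, $\tau^2-\sigma^2=\sum q_sq_{s'}\rho(t_s^\star,t_{s'}^\star)$ has mean $\sigma^2$ and variance $O(1/T)$, so the heritability tends to $1/2$. The maximal form of Hoeffding's inequality, applied on each unit interval, gives $\delta=O_P(\sqrt{\log T/T})$.

Hence the error in (3.2) tends to zero, however large $m$ is. The explicit mean applies when $T/\log T\gg n^{1/3}$. Under complete genotyping, the formula for local alternatives would overstate this mean by the factor $\tau/\sigma\to\sqrt2$.

## 6. Proofs

### 6.1. Proof of Theorem 3.1

We proceed in four stages:

- preliminaries;
- the law of the trait given a stretch of genome;
- the score process;
- the LRT process and the centerings.

#### 6.1.1. Preliminaries

By an affine change of the trait, we assume $\mu=0$ and $\tau=1$. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $\sigma_0,\kappa_0,\Delta$, and $c_0$ is taken small enough. We extend $X$ to $[0,\bar T]$, where $\bar T=\lceil T\rceil$. We write $\|\cdot\|_p$ for $L^p$ norms, $\mathbb P_n$ for the empirical mean, and

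$$G=\sum_sq_sX(t_s^\star),\qquad \lambda_T=\lambda+\log(1+T)\le L.$$

Note that $1\ge d(t)\ge\mathbb E\{x(t)X(t^\ell)\}\ge e^{-2\Delta}$. If an interval $J$ contains $N_J$ crossovers, cutting it at these crossovers gives

$$\Big|\sum_{t_s^\star\in J}q_sX(t_s^\star)\Big|\le\delta\,(1+|J|+N_J). \tag{6.1}$$

Besides Bernstein's inequality, we use three known results.

**(T1)** Let $\Sigma$ be a sum of independent centered variables bounded by $b$, with total variance $s^2$. It can be coupled with a standard normal $\zeta$ so that
$$\mathbb E\exp(c|\Sigma-s\zeta|/b)\le1+s/b,$$
with $c$ absolute (Sakhanenko [19]; see [22, Theorem 1]). The quantile coupling satisfies this bound, since it minimizes the expectation of a convex function of the difference [3].

**(T2)** Consider a class of functions bounded by $b$, with an envelope of $L^2$ norm at most $C$, and with $L^2$ bracketing entropy $\log N_{[\,]}(u)\le C/u$. For $y\ge1$, with probability at least $1-2e^{-y}$,
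$$\sup_f|\mathbb P_nf-\mathbb Ef|\le C'\big(\sqrt{y/n}+by/n\big).$$
This combines [20, Corollary 19.35] with Talagrand's inequality in the form of Bousquet [2]. The entropy condition holds for uniformly bounded monotone functions. It also holds for classes that are Lipschitz in a bounded finite dimensional parameter, with a square integrable Lipschitz constant [20, Examples 19.11 and 19.7]. All the suprema to which we apply it reduce to countable ones.

**(T3)** Let a continuous centered Gaussian process have increments of variance at most $C|t-t'|$. Its oscillation on an interval of length $h$ exceeds $y$ with probability at most $C'e^{-cy^2/h}$ (the inequalities of Dudley and Borell).

#### 6.1.2. Study of the trait given a stretch of genome

A function of the genome is called even or odd according to its behavior under $X\mapsto-X$. Since $X$ and $-X$ have the same law, even and odd functions are orthogonal.

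**Lemma 6.1.** *If $\delta\le c_0$, then $\mathbb Ee^{|Y|}\le C$. Moreover, let $F$ be a square integrable function of $(X(t))_{t\in J}$, where $J=[a,a']$ and $|J|\le\Delta$. Let $g$ be Borel with $|g(y)|\le(1+|y|)^4$.*

*i) If $F$ is even, then $\mathbb E\{Fg(Y)\}=\mathbb E(F)\int g\varphi+O(\delta^2\|F\|_2)$.*

*ii) If $F$ is odd, then $\mathbb E(FY)=O(\delta\|F\|_2)$ and*
$$\mathbb E\{Fg(Y)\}=\mathbb E(FY)\int yg(y)\varphi(y)\,dy+O(\delta^3\|F\|_2).$$

*Proof.* The case $\delta=0$ is trivial. Otherwise we study a Laplace transform, in the spirit of Nagaev's method for Markov chains [13].

*One side of $J$.* Put

$$G_t^+=\sum_{t_s^\star>t}q_sX(t_s^\star),\qquad b(t)=\sum_{t_s^\star>t}q_s\rho(t,t_s^\star),\qquad v(t)=4\int_t^{\bar T}b^2.$$

Given $X(t)$, the variable $G_t^+$ has mean $b(t)X(t)$ and variance
$$\sum_{t_s^\star,t_{s'}^\star>t}q_sq_{s'}\{\rho(t_s^\star,t_{s'}^\star)-\rho(t,t_s^\star)\rho(t,t_{s'}^\star)\}=v(t),$$
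as one checks by expanding $b^2$. Hence $v(0)\le\mathbb V(Y)=1$. Also,
$$|b(t)|=\Big|\int_0^\infty2e^{-2y}\sum_{t<t_s^\star\le t+y}q_s\,dy\Big|\le\frac{3\delta}2.$$

Let $z$ be complex, with $\operatorname{Re}z=\pm1$ and $|z|\le c_1\delta^{-1/2}$. Here $c_1$ is a small constant and $c_0\le c_1^2$. Define

$$\Psi_\pm(t)=\mathbb E\{e^{zG_t^+}\mid X(t)=\pm1\},\qquad \psi_\pm=\Psi_\pm\,e^{\mp zb-z^2v/2}.$$

Between QTLs, we have $\Psi_\pm'=\Psi_\pm-\Psi_\mp$, $b'=2b$ and $v'=-4b^2$. At a QTL the jumps of $\Psi_\pm$ and $b$ cancel, so $\psi_\pm$ is continuous. Write $\psi_\pm=A\pm B$ and $u=2zb$. Then $A(\bar T)=1$, $B(\bar T)=0$, and

$$\begin{aligned}A'&=(1+u^2/2-\cosh u)A-(u+\sinh u)B,\\ B'&=(1+u^2/2+\cosh u)B+(\sinh u-u)A.\end{aligned}$$

We have $|u|\le3|z|\delta\le1/2$ and $\int|u|^2\le|z|^2$. In particular $1+u^2/2+\cosh u$ has real part at least one. With $A^*=\sup|A|$, the second equation gives

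$$|B(t)|\le A^*\int_t^{\bar T}e^{-(t'-t)}|u(t')|^3dt'.$$

Thus $\sup|B|\le CA^*|z|^3\delta^3$ and $\int|B|\le CA^*|z|^3\delta$. The first equation now gives

$$\sup|A-1|\le A^*\int|u|^4+3\sup|u|\int|B|\le CA^*|z|^4\delta^2.$$

Since $|z|^4\delta^2\le c_1^4$, we get $A^*\le2$ for $c_1$ small. We have shown that

$$\mathbb E\{e^{zG_t^+}\mid X(t)\}=e^{zb(t)X(t)+z^2v(t)/2}\{A+BX(t)\},\qquad A=1+O(|z|^4\delta^2),\quad B=O(|z|^3\delta^3).$$

By reversibility, the same holds for the QTLs to the left of $t$, with coefficients $\tilde A,\tilde B$.

*Both sides of $J$.* Let $\mathcal F_J=\sigma(X(t),t\in J)$ and $V=\mathbb E(Y\mid\mathcal F_J)$. Then $V$ is odd, and $|V|\le C\delta(1+N_J)$ by (6.1) and the bound on $b$. This proves $\mathbb E(FY)=\mathbb E(FV)=O(\delta\|F\|_2)$.

The two sides of $J$ are independent given $\mathcal F_J$. The conditional variance of $Y$ is therefore deterministic, hence equal to $1-\mathbb EV^2$, and

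$$e^{-z^2/2}\,\mathbb E(e^{zY}\mid\mathcal F_J)=e^{-z^2\mathbb EV^2/2}(\cosh zV+\sinh zV)\{\tilde A+\tilde BX(a)\}\{A+BX(a')\}. \tag{6.2}$$

Put $\Xi=e^{CN_J}$, which is bounded in $L^2$. Since $|zV|\le C(1+N_J)$,
$$\cosh zV=1+O(|z|^2\delta^2\Xi),\qquad \sinh zV=zV+O(|z|^3\delta^3\Xi).$$
So the even part of (6.2) is $1+O(|z|^4\delta^2\Xi)$, and its odd part is $zV+O(|z|^5\delta^3\Xi)$. Taking $z=\pm1$ gives $\mathbb E(e^{\pm Y}\mid\mathcal F_J)\le C\Xi$, and thus $\mathbb Ee^{|Y|}\le C$.

*Inversion.* Define $k$ and $h$ by

- $k=2$ and $h(y)=\mathbb E\{Ff_{(G,\sigma)}(y)\}-\mathbb E(F)\varphi(y)$ in case i);
- $k=3$ and $h(y)=\mathbb E\{Ff_{(G,\sigma)}(y)\}-\mathbb E(FY)\,y\varphi(y)$ in case ii).

We claim that, for all $z=\pm1+i\omega$,

$$\Big|\int e^{zy}h(y)\,dy\Big|\le C\delta^k|z|^7e^{-\sigma_0^2\omega^2/2}\|F\|_2.$$

For $|z|\le c_1\delta^{-1/2}$ this follows from the expansion of (6.2). For larger $|z|$, it follows from $1\le C|z|^6\delta^3$ and from
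$$|\mathbb E(Fe^{zY})|\le e^{-\sigma^2\omega^2/2}\,\mathbb E(|F|e^{\pm Y})\le Ce^{-\sigma_0^2\omega^2/2}\|F\|_2.$$
Fourier inversion of $e^{\pm y}h(y)$ gives $|h(y)|\le C\delta^ke^{-|y|}\|F\|_2$. Integrating against $g$ ends the proof. $\square$

The exponential moment gives the truncation bounds

$$\mathbb P\big(\max_j|Y_j|>10L\big)\le C/n,\qquad \mathbb E\{(1+Y^2)1_{|Y|>10L}\}\le C/n. \tag{6.3}$$

#### 6.1.3. Study of the score process

Let $w(y)=\kappa^{-1/2}\,y\,1_{y\in D}1_{|y|\le10L}$. We abbreviate $w=w(Y)$ and $w_j=w(Y_j)$, and set

$$U_n(t)=n^{-1/2}\sum_{j=1}^n\big[w_jX_j(t)-\mathbb E\{wX(t)\}\big].$$

We couple $U_n$ with $U$ at all positions, observed or not. This is why the bound does not depend on the map.

*The dyadic grid.* Level $0$ consists of the integers of $[0,\bar T]$. Level $i\ge1$ consists of the odd multiples of $2^{-i}$ in $[0,\bar T]$. We stop at the first level $i_0$ such that $2^{-i_0}\le e^{-3L}$. Then $i_0\le CL$, and the grid has at most $Ce^{4L}$ points.

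We visit the points level by level, from left to right. For a function $f$ on the grid, put $f^\sharp(0)=f(0)$ and

$$f^\sharp(t)=\begin{cases}f(t)-e^{-2}f(t-1)&\text{at the other points of level }0,\\[4pt] f(t)-\dfrac{f(t-2^{-i})+f(t+2^{-i})}{2\cosh(2^{1-i})}&\text{at level }i\ge1.\end{cases}$$

The map $f\mapsto f^\sharp$ is a linear bijection. Since $(1-e^{-2})^{-1}<2$ and the midpoint weights sum to at most one,

$$\max_{\text{grid}}|f|\le2\sum_{i=0}^{i_0}\max_{\text{level }i}|f^\sharp|. \tag{6.4}$$

Let $\mathcal F_t$ be generated by the values of $X$ at the points visited before $t$. By the Markov property and (1.2),
$$X^\sharp(t)=X(t)-\mathbb E\{X(t)\mid\mathcal F_t\}.$$
These variables are therefore uncorrelated. Their variances $\nu_t$ satisfy $\nu_t\le4\cdot2^{-i}$ at level $i$, because $\mathbb E\{X(t)-X(t')\}^2\le4|t-t'|$. Put

$$\pi_t=\mathbb E\{X(t)\mid\mathcal F_t,Y\},\qquad \eta_t=\pi_t-\mathbb E\{X(t)\mid\mathcal F_t\}.$$

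The next lemma says that knowing the trait changes little in the prediction of $X(t)$.

**Lemma 6.2.** *$\mathbb E\eta_t^4\le C\delta^4\nu_t$. Consequently, $\|w\eta_t\|_2\le C\delta\nu_t^{1/4}$.*

*Proof.* We work conditionally on $\mathcal F_t$. We first couple variables $G_\pm$, with the laws of $G$ given $X(t)=\pm1$, so that
$$\mathbb E(G_+-G_-)^4\le C\delta^4.$$

At level $i\ge1$, the Markov property allows us to use the same path outside $[t-2^{-i},t+2^{-i}]$. On each half of this interval, the number of crossovers is a Poisson variable of mean at most one, conditioned on its parity. Its fourth moment is bounded, and (6.1) applies.

At level $0$, use the same path on $[0,t-1]$ and argue as above on $[t-1,t]$. These two intervals are absent if $t=0$. After $t$, run the two paths independently until one of them jumps, and keep them equal afterwards. The waiting time is exponential of rate two, and (6.1) applies again.

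Now let $p_\pm=\mathbb P\{X(t)=\pm1\mid\mathcal F_t\}$, and let $h_\pm=\mathbb Ef_{(G_\pm,\sigma)}$ be the two conditional densities of $Y$. By Bayes' formula,
$$\eta_t=2p_+p_-\,\frac{h_+-h_-}{p_+h_++p_-h_-}(Y).$$
Since $p_+h_++p_-h_-\ge p_+p_-(h_++h_-)$,

$$\mathbb E(\eta_t^4\mid\mathcal F_t)\le16\,p_+p_-\int\frac{(h_+-h_-)^4}{(h_++h_-)^3}.$$

For two normal densities $f_1,f_2$ of variance $\sigma^2$ whose means differ by $\sigma u$, the corresponding integral is
$$\int\tanh^4\{\tfrac12\log(f_1/f_2)\}\,(f_1+f_2)\le Cu^4,$$
by $|\tanh y|\le\min(|y|,1)$. The function $(a,b)\mapsto(a-b)^4/(a+b)^3$ is convex on the positive quadrant. Jensen's inequality and the coupling thus give $\mathbb E(\eta_t^4\mid\mathcal F_t)\le Cp_+p_-\delta^4$.

The first claim follows from $\nu_t=4\mathbb E(p_+p_-)$. The second follows from $\|w\|_4\le C$. $\square$

*Construction of $U$.* Since $\mathbb E[w\{X(t)-\pi_t\}]=0$, we have $U_n^\sharp(t)=\Sigma_t+\Sigma_t'$, where

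$$\Sigma_t=n^{-1/2}\sum_jw_j\{X_j(t)-\pi_{t,j}\},\qquad \Sigma_t'=n^{-1/2}\sum_j\{w_j\eta_{t,j}-\mathbb E(w\eta_t)\}.$$

Attach to the grid points independent uniform variables $\upsilon_t$, independent of the individuals. Let $\mathcal H_t$ be generated by all the $Y_j$, and by the $X_j(t')$ and $\upsilon_{t'}$ for $t'$ visited before $t$. Given $\mathcal H_t$, the terms of $\Sigma_t$ are independent, centered and bounded by $CL/\sqrt n$. Their total variance is

$$s_t^2=\frac1n\sum_jw_j^2(1-\pi_{t,j}^2).$$

With $F_t$ the conditional distribution function of $\Sigma_t$, set

$$\zeta_t=\Phi^{-1}\{(1-\upsilon_t)F_t(\Sigma_t-)+\upsilon_tF_t(\Sigma_t)\}.$$

This variable is standard normal given $\mathcal H_t$, and it is $\mathcal H_{t'}$-measurable for every later point $t'$. So the $\zeta_t$ are independent and standard normal.

Define $U$ on the grid by $U^\sharp(t)=\sqrt{\nu_t}\,\zeta_t$. It is Gaussian and has the same covariance as $X$. Complete it by conditionally independent Ornstein–Uhlenbeck bridges, and let $Z=\mathcal IU$. The construction does not depend on $\lambda$.

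*The error on the grid.* By (T1) and a union bound, with probability at least $1-C/n$,

$$|\Sigma_t-s_t\zeta_t|\le CL^2/\sqrt n\quad\text{at all grid points}. \tag{6.5}$$

Next, $s_t^2$ is an average of i.i.d. variables with values in $[0,CL^2]$ and mean $\bar s_t^2=\|w\{X(t)-\pi_t\}\|_2^2$. By Bernstein's inequality, with probability at least $1-C/n$, at all grid points,
$$|s_t^2-\bar s_t^2|\le C\big(\bar s_tL^{3/2}/\sqrt n+L^3/n\big).$$
This implies $|s_t-\bar s_t|\le CL^{3/2}/\sqrt n$.

By Lemma 6.2, $\bar s_t$ is within $C\delta\nu_t^{1/4}$ of $\|wX^\sharp(t)\|_2$. The function $F=X^\sharp(t)^2$ is even, depends on an interval of length at most one, and satisfies $\|F\|_2\le2\sqrt{\nu_t}$. As $\int w^2\varphi=1+O(1/n)$, Lemma 6.1 i) gives
$$\|wX^\sharp(t)\|_2^2=\nu_t+O(\delta^2\sqrt{\nu_t}+1/n).$$
Using $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, we obtain

$$|s_t-\sqrt{\nu_t}|\le C\big(L^{3/2}/\sqrt n+\delta\nu_t^{1/4}\big). \tag{6.6}$$

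Finally, put $y_i=\lambda_T+i\le CL$. For $t$ at level $i$, Bernstein's inequality and Lemma 6.2 show that, with probability at least $1-4e^{-y_i}$,

$$|\zeta_t|\le\sqrt{2y_i},\qquad |\Sigma_t'|\le C\big(\delta\nu_t^{1/4}\sqrt{y_i}+Ly_i/\sqrt n\big). \tag{6.7}$$

Level $i$ has at most $2^{i+1}(1+T)$ points. Since $2<e$, the probability that (6.7) fails somewhere is at most $Ce^{-\lambda}$.

By (6.5)–(6.7), at level $i$ we have
$$|U_n^\sharp-U^\sharp|\le C\big(L^2/\sqrt n+\delta\,2^{-i/4}\sqrt{\lambda_T+i}\big).$$
Then (6.4) gives

$$\max_{\text{grid}}|U_n-U|\le C\big(L^3/\sqrt n+\delta\sqrt{\lambda_T}\big). \tag{6.8}$$

*Between grid points.* The probability that some cell of the grid contains two crossovers, all individuals taken together, is at most $\bar Tn^22^{-i_0}\le1/n$. Outside this event, $n^{-1/2}\sum_jw_jX_j$ varies by at most $CL/\sqrt n$ on each cell. Its expectation varies by at most $CL\sqrt n\,2^{-i_0}\le CL/\sqrt n$. By (T3), with probability at least $1-C/n$, $U$ varies by at most $n^{-1/2}$ on every cell.

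So (6.8) extends to $[0,T]$. By (6.3), $\|S_n-\mathbb ES_n-\mathcal IU_n\|\le C/\sqrt n$ with probability at least $1-C/n$. Since $\|\mathcal If\|\le e^{2\Delta}\|f\|$, we conclude that, with probability at least $1-Ce^{-\lambda}$,

$$\|S_n-\mathbb ES_n-Z\|\le C\big(L^3/\sqrt n+\delta\sqrt{\lambda_T}\big). \tag{6.9}$$

#### 6.1.4. Study of the LRT process and of the centerings

All the estimates of this section are uniform in $t$.

*The expected log-likelihood.* Put $u=\theta_1(y-\theta_2)/\theta_3^2$ and $k_\xi(u)=\log(\cosh u+\xi\sinh u)$. Then

$$l(\theta;y,\xi)=-\log(\sqrt{2\pi}\,\theta_3)-\frac{(y-\theta_2)^2+\theta_1^2}{2\theta_3^2}+k_\xi(u). \tag{6.10}$$

For $|\xi|\le1$ we have
$$|k_\xi'|\le1,\qquad k_\xi'(0)=\xi,\qquad k_\xi''=1-(k_\xi')^2,\qquad |\partial_\xi k_\xi'(u)|\le e^{2|u|}.$$

Let $\theta^0=(0,0,1)$. On $|\theta-\theta^0|\le1/20$, the derivatives of $l$ in $\theta$ up to order four are therefore bounded by $C(1+y^4)$. Those of orders one and two are bounded by $C(1+y^2)$, and they are Lipschitz in $(\theta,\xi)$ with constant $Ce^{|y|/4}$. In particular, the derivatives of $l_t$ up to order four are bounded by $C$ on this ball.

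Write $H_t=-\nabla^2l_t$, $g_t=\mathbb E\{Y\bar x(t)\}$ and $I_t=\kappa d^2(t)\ge c$. From (6.10), $\nabla l_t(\theta^0)=(g_t,0,0)$ and

$$H_t(\theta^0)=\begin{pmatrix}\mathbb E(Y^2\bar x^2)&\mathbb E\bar x&2g_t\\ \mathbb E\bar x&1&0\\2g_t&0&2\end{pmatrix},\qquad \partial_1H_{t,11}(\theta^0)=2\,\mathbb E\{Y^3\bar x(1-\bar x^2)\}.$$

Lemma 6.1, applied on $[t^\ell,t^r]$, gives

$$g_t=\kappa\,\mathbb E\{Yx(t)\}+O(\delta^3)=O(\delta), \tag{6.11}$$

$$H_t(\theta^0)=\operatorname{diag}(I_t,1,2)+O(\delta),\qquad H_{t,11}(\theta^0)=I_t+O(\delta^2),\qquad \partial_1H_{t,11}(\theta^0)=O(\delta). \tag{6.12}$$

We have $\mathbb ES_n(t)=\sqrt n\,g_t/\sqrt{I_t}$ and $m_n(t)=\sqrt n\,\kappa\,\mathbb E\{Yx(t)\}/\sqrt{I_t}$. So (6.11) proves the bound on $\|\mathbb ES_n-m_n\|$ in (3.3).

By (6.12), we can fix a constant $r\le1/20$ such that the eigenvalues of $H_t$ lie in $[c,C]$ on the ball $\mathbb B=\{|\theta-\theta^0|\le r\}$.

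*Uniform deviations.* Let $\epsilon_n=\sqrt{\lambda_T/n}\le c_0$. We claim that, with probability at least $1-Ce^{-\lambda}$, the following quantities are at most $C\epsilon_n$ for all $t$:

(a) $|\nabla l_t^n-\nabla l_t|$ and $|\nabla^2l_t^n-\nabla^2l_t|$, on $\mathbb B$;

(b) $|(\mathbb P_n-\mathbb E)\{\bar x(t)\tanh(aY+b)\}|$, for all real $a,b$;

(c) $|(\mathbb P_n-\mathbb E)g(Y)|$, for $g(y)=y$, for $g(y)=y^2$, and for all indicators of half-lines.

Let $\mathcal G$ consist of the functions in (c), the functions $1_{y\in D}\tanh(ay+b)$, and the first and second $\theta$-derivatives of $l(\theta;y,\xi1_{y\in D})$ for $\theta\in\mathbb B$ and $|\xi|\le1$. This class has envelope $C(1+y^2)$ and bracketing entropy at most $C/u$. Splitting according to the genotypes of the flanking markers, it suffices to control the functions

$$g(Y)\,1_{X(t^\ell)=\iota,\ X(t^r)=\iota'},\qquad g\in\mathcal G,\quad \iota,\iota'=\pm1.$$

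Restrict the two markers to a window $[k,k+1+\Delta]$, with $k$ an integer, and cut this window into cells of length $u^4$. When each marker stays in a given cell, the indicator is bracketed by two functions that differ only if one of the two cells contains a crossover. This gives $Cu^{-8}$ brackets of $L^4$ size $Cu$. As $\|1+Y^2\|_4\le C$, the products have $L^2$ bracketing entropy at most $C/u$.

By (6.3) we may multiply them by $1_{|Y|\le10L}$. We then apply (T2) with $b=CL^2$ and $y=\lambda_T$, noting that $L^2\lambda_T/n\le\epsilon_n$. A union bound over at most $1+T$ windows proves the claim. From now on we work on this event.

*Localization.* The following lemma removes the compactness assumption. Its proof is the classical argument of Wald [21].

**Lemma 6.3.** *For each $r>0$ there is $c_r>0$ with the following property. If a probability measure $Q$ satisfies $\sup_y|Q(-\infty,y]-\Phi(y)|\le c_r$ and $|\int y^2dQ-1|\le c_r$, then*
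$$\int\{l(\theta;y,0)-\log\varphi(y)\}\,dQ(y)\le-c_r\quad\text{for all }\theta\in\Theta\text{ with }|\theta-\theta^0|\ge r.$$

*Proof.* Otherwise there are measures $Q_k$ converging to $N(0,1)$, together with their second moments, and parameters with $|\theta^k-\theta^0|\ge r$, such that $f_k=\exp l(\theta^k;\cdot,0)$ satisfies
$$\liminf\int\log f_k\,dQ_k\ge\int\varphi\log\varphi.$$

For large $k$, at least half of the mass of $Q_k$ lies at distance more than $1/4$ from both centers $\theta_2^k\pm\theta_1^k$. Hence
$$\int\log f_k\,dQ_k\le-\log\theta_3^k-\frac1{64(\theta_3^k)^2},$$
and $\theta_3^k$ stays in a compact subset of $(0,\infty)$. Along a subsequence it converges, and the centers converge in $[-\infty,\infty]$. The $f_k$ are then uniformly bounded and converge locally uniformly to a sub-probability density $f$.

For $a>0$ we have $\int\log(f_k+a)\,dQ_k\to\int\varphi\log(f+a)$. Letting $a\downarrow0$ gives $\int\varphi\log(f/\varphi)\ge0$, so $f=\varphi$ by Jensen's inequality. Both centers thus have finite limits. The limit $\theta$ of $\theta^k$ satisfies
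$$e^{i\theta_2\omega-\theta_3^2\omega^2/2}\cos(\theta_1\omega)=e^{-\omega^2/2}\quad\text{for all real }\omega.$$
This forces $\theta=\theta^0$, a contradiction. $\square$

By Lemma 6.1 i) and (c), Lemma 6.3 applies both to the law of $Y$ and to its empirical law. From (6.10),
$$l(\theta;y,\xi)\le l(\theta;y,0)+\xi\tanh u,\qquad l(\theta^0;y,\xi)=\log\varphi(y).$$
The expectation of $\bar x(t)\tanh u$ is $O(\delta)$ by Lemma 6.1 ii), uniformly in $\theta$. Its empirical mean is $O(\delta+\epsilon_n)$ by (b). So, for $\ell=l_t$ and for $\ell=l_t^n$,

$$\ell(\theta)-\ell(\theta^0)\le-c_r+C(\delta+\epsilon_n)<0\quad\text{whenever }|\theta-\theta^0|\ge r.$$

By (a), the eigenvalues of $-\nabla^2\ell$ lie in $[c,C]$ on $\mathbb B$ in both cases. Therefore $\ell$ has a unique maximizer $\theta''$ on $\Theta$ and a unique maximizer $\theta'$ on $\{\theta_1=0\}$. Both are interior to $\mathbb B$.

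*An exact formula for the signed root.* We have $\nabla\ell(\theta')=g\,e_1$ for some real $g$, where $e_1=(1,0,0)^\top$. Put

$$H(a)=-\nabla^2\ell\big(\theta'+a(\theta''-\theta')\big),\qquad \bar H=\int_0^1H(a)\,da,\qquad \tilde H=\int_0^12aH(a)\,da.$$

Since $\nabla\ell(\theta'')=0$, Taylor's formula gives
$$\theta''-\theta'=g\bar H^{-1}e_1,\qquad 2\{\ell(\theta'')-\ell(\theta')\}=(\theta''-\theta')^\top\tilde H(\theta''-\theta').$$
In particular $\theta_1''$ has the sign of $g$. The signed root of $2\{\ell(\theta'')-\ell(\theta')\}$ is thus $g\Gamma$, where
$$\Gamma=\big(e_1^\top\bar H^{-1}\tilde H\bar H^{-1}e_1\big)^{1/2}.$$

For $\ell=l_t$ we have $\theta'=\theta^0$ and $g=g_t$. Marking with a hat the quantities attached to $l_t^n$, we obtain

$$M_n(t)=\sqrt n\,g_t\Gamma_t,\qquad R_n(t)=\sqrt n\,\hat g_t\hat\Gamma_t. \tag{6.13}$$

*The centering.* Take $\ell=l_t$. By (6.11), $\theta''-\theta^0=O(\delta)$, so $H(a)=\operatorname{diag}(I_t,1,2)+O(\delta)$. Block inversion gives
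$$\bar H^{-1}e_1=\big(1/\bar H_{11}+O(\delta^2),\ O(\delta),\ O(\delta)\big)^\top.$$

Hence the last two coordinates of $\theta''-\theta^0$ are $O(\delta^2)$. Together with (6.12) and a second order expansion of $H_{t,11}$, this yields $H_{11}(a)=I_t+O(\delta^2)$. Consequently,

$$\Gamma_t^2=\tilde H_{11}/\bar H_{11}^2+O(\delta^2)=1/I_t+O(\delta^2). \tag{6.14}$$

By (6.11) and (6.13), $M_n(t)=\mathbb ES_n(t)+O(\sqrt n\,\delta^3)$. This completes the proof of (3.3).

*The fluctuations.* We have $\hat\theta'=(0,\bar Y,\hat\tau)$, where $\bar Y$ and $\hat\tau^2$ are the empirical mean and variance of the trait. By (c), $\hat\theta'=\theta^0+O(\epsilon_n)$. By (a) and strong concavity, $\hat\theta''=\theta''+O(\epsilon_n)$.

Using (a) again, the matrices $H(a)$ attached to $l_t^n$ and to $l_t$ differ by $O(\epsilon_n)$. Hence $\hat\Gamma_t=\Gamma_t+O(\epsilon_n)$.

Applied at $\theta^0$, (a) also gives $\mathbb P_n\{Y\bar x(t)\}=g_t+O(\epsilon_n)$ and $\mathbb P_n\bar x(t)=O(\delta+\epsilon_n)$. Therefore
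$$\hat g_t=\hat\tau^{-2}\,\mathbb P_n\{(Y-\bar Y)\bar x(t)\}=\mathbb P_n\{Y\bar x(t)\}+O\big(\epsilon_n(\delta+\epsilon_n)\big).$$

With (6.13) and (6.14), we conclude that

$$\begin{aligned}R_n(t)-M_n(t)&=\sqrt n\,(\hat g_t-g_t)\hat\Gamma_t+\sqrt n\,g_t(\hat\Gamma_t-\Gamma_t)\\&=S_n(t)-\mathbb ES_n(t)+O\big(\sqrt n\,\epsilon_n(\delta+\epsilon_n)\big).\end{aligned}$$

The remainder is $O(\delta\sqrt{\lambda_T}+L/\sqrt n)$. Together with (6.9), this proves (3.2). $\square$

### 6.2. Proof of Corollary 3.1

We use Nazarov's inequality [14] (see [5]). Consider $k$ jointly Gaussian variables with unit variances and arbitrary means. Their maximum falls in a given interval of length $h$ with probability at most $h(\sqrt{2\log k}+2)$.

The process $Z$ has the covariance of $x(t)/d(t)$, and $\|x(t)-x(t')\|_2\le\|X(t)-X(t')\|_2$. So its increments have variance at most $C|t-t'|$. By (T3), with probability at least $1-C/n$, it varies by at most $n^{-1/2}$ on every cell $J$ of the grid of Section 6.1.3.

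Let $f$ be a bounded deterministic function, and choose a point $t_J$ in each cell. On the event above, $\|f+Z\|$ is within $n^{-1/2}$ of the maximum of the variables $\pm Z(t_J)+\sup_J(\pm f)$. There are at most $Ce^{4L}$ of them. Hence, for $h\ge n^{-1/2}$,
$$\sup_y\mathbb P\big(\big|\,\|f+Z\|-y\,\big|\le h\big)\le Ch\sqrt L.$$

Now $\sup\Lambda_n=\|R_n\|^2$. Theorem 3.1 with $\lambda=\log n$ gives $\|R_n-M_n-Z\|\le h$ with probability at least $1-C/n$, where $h=C(L^3/\sqrt n+\delta\sqrt L)$. The first claim follows with $f=M_n$. For the second, take $f=m_n$ and add $C\sqrt n\,\delta^3$ to $h$. $\square$

### 6.3. Proof of Proposition 4.1

i) Given the traits, the $n^2$ marker intervals carry independent crossovers. Consider the event that a given interval contains exactly one crossover, and that this crossover belongs to an individual with $|Y_j|\ge1$. Its conditional probability is $n^{-2}e^{-1/n}\#\{j:|Y_j|\ge1\}$, which is of order $1/n$.

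So, with probability tending to one, $S_n$ changes by at least $2/\sqrt n$ between two adjacent markers. The largest such change of $Z$ is $O_P(\sqrt{\log n}/n)$. The claim follows by the triangle inequality.

ii) The common effect $q$ is of order $T^{-1/2}$, and $\delta=2q$. The linear form $\mathcal Tf=q\sum_{k=0}^Tf(k)$ thus satisfies $|\mathcal Tf|\le C\|f\|/\delta$. The variable $\mathcal TZ$ has law $N(0,1/2)$, whereas
$$\mathcal T(S_n-\mathbb ES_n)=n^{-1/2}\sum_j(Y_jG_j-1/2).$$

By Lemma 6.1, $\mathbb EY^4\to3$ and every moment of $Y$ is bounded. The same bound holds for $G=\mathbb E(Y\mid X)$. It follows that $\mathbb EG^4\to3/4$ and $\mathbb V(YG)\to3/4$. By Lyapunov's theorem, $\mathcal T(S_n-\mathbb ES_n)$ converges in law to $N(0,3/4)$.

Suppose that $\|S_n-\mathbb ES_n-Z\|\le c\delta$ with probability tending to one along a subsequence. The Lévy distance between $N(0,1/2)$ and $N(0,3/4)$ would then be at most $Cc$. This is false for $c$ small.

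iii) At the marker $t^\star$, the fitted model is the Gaussian regression of $Y$ on $X(t^\star)$, with residual variance $1-\delta^2$. Hence
$$M_n(t^\star)=\sqrt{-n\log(1-\delta^2)}=\sqrt n\,\{\delta+\delta^3/4+O(\delta^5)\},\qquad m_n(t^\star)=\sqrt n\,\delta.$$
The first claim follows from Theorem 3.1 i). The second follows from
$$S_n(t^\star)-\mathbb ES_n(t^\star)=\sigma n^{-1/2}\sum_j\varepsilon_jX_j(t^\star),\qquad \sigma^2=1-\delta^2.\qquad\square$$

## References

[1] AZAÏS, J.M., DELMAS, C., RABIER, C.E. (2014). Likelihood ratio test process for Quantitative Trait Locus detection. *Statistics*, **48** 787-801.

[2] BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, **334** 495-500.

[3] CAMBANIS, S., SIMONS, G., STOUT, W. (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Z. Wahrsch. verw. Gebiete*, **36** 285-294.

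[4] CHEN, Z., CHEN, H. (2005). On some statistical aspects of the interval mapping for QTL detection. *Statistica Sinica*, **15** 909-925.

[5] CHERNOZHUKOV, V., CHETVERIKOV, D., KATO, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

[6] CIERCO, C. (1998). Asymptotic distribution of the maximum likelihood ratio test for gene detection. *Statistics*, **31** 261-285.

[7] EKVALL, K.O., HÖSSJER, O., BOTTAI, M., ALBIN, J.M.P. (2026). Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471.

[8] HALDANE, J.B.S. (1919). The combination of linkage values and the calculation of distances between the loci of linked factors. *Journal of Genetics*, **8** 299-309.

[9] KOMLÓS, J., MAJOR, P., TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. verw. Gebiete*, **32** 111-131.

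[10] LANDER, E.S., BOTSTEIN, D. (1989). Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. *Genetics*, **121** 185-199.

[11] LEBOWITZ, R.J., SOLLER, M., BECKMANN, J.S. (1987). Trait-based analyses for the detection of linkage between marker loci and quantitative trait loci in crosses between inbred lines. *Theor. Appl. Genet.*, **73** 556-562.

[12] LIU, G., LI, P., LIU, Y., PU, X. (2020). Hypothesis testing for quantitative trait locus effects in both location and scale in genetic backcross studies. *Scand. J. Stat.*, **47**. arXiv:2507.14253.

[13] NAGAEV, S.V. (1957). Some limit theorems for stationary Markov chains. *Theory Probab. Appl.*, **2** 378-406.

[14] NAZAROV, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.*, **1807** 169-187.

[15] RABIER, C.E. (2015). On stochastic processes for Quantitative Trait Locus mapping under selective genotyping. *Statistics*, **49** 19-34.

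[16] RABIER, C.E., DELMAS, C. On gene mapping with the mixture model and the extremes. Preprint.

[17] RABIER, C.E., DELMAS, C. (2021). The SgenoLasso and its cousins for selective genotyping and extreme sampling: application to association studies and genomic selection. *Statistics*, **55** 18-44.

[18] RABIER, C.E., DELMAS, C. The AdaptSgenoLasso, an extended version of the SgenoLasso, for gene mapping and for genomic prediction using the extremes. Available on HAL.

[19] SAKHANENKO, A.I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. SO AN SSSR*, **3** 4-49.

[20] VAN DER VAART, A.W. (1998). *Asymptotic statistics*. Cambridge University Press.

[21] WALD, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.*, **20** 595-601.

[22] ZAITSEV, A.Yu. (2002). Estimates for the strong approximation in multidimensional central limit theorem. *Proceedings of the ICM, Beijing*, Vol. III. arXiv:math/0304373.
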